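# The Convergence Threshold of Memory Subtraction Algorithms for TAP Equations with Atomless Invariant Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Opper, Çakmak and Winther proposed to solve the TAP equations by subtracting memory terms so that the local fields stay Gaussian. They expected their single step memory algorithm to be stable up to the de Almeida–Thouless (AT) line. We determine the actual threshold for a class of schemes containing theirs and the standard approximate message passing iteration. We assume a uniform nonzero field and a compactly supported limiting spectrum without atoms, and take the large system limit before the long time limit. The threshold is governed by an explicit ratio that involves all frequencies. No schedule of the memory coefficients converges at a better rate than this ratio, and none converges if it exceeds one. If it is below one, schedules with an annealed random start approach this rate. For a flat spectrum and for a two-layer Hopfield model, at every nonzero field, there are AT-stable solutions that the single step memory algorithm cannot reach.

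## 1. Introduction

Bolthausen [2] showed that a one-step delay in the Onsager term turns the TAP equations of the Sherrington–Kirkpatrick (SK) model into an iteration that converges up to the AT line. Without the delay, the iteration can be unstable inside the AT region [3]. Opper, Çakmak and Winther [1] extended the construction to orthogonally invariant couplings, where the correction involves the whole past. The Gaussian description of such iterations has since been proved for every finite number of steps [4, 5].

Their long time behaviour is less well understood. The linear stability analysis of [1] gives one condition for each frequency. For the three ensembles treated there, the condition is independent of the frequency and equals the AT condition. For other ensembles, zero frequency was expected to fail first. Çakmak and Opper [6] later obtained rates for the SK and Hopfield models, noted that general rates were missing, and turned to an algorithm that requires a matrix inverse. In Bayes-optimal inference, convergence of long-memory iterations has been obtained through optimized damping [7, 8]. These results do not decide the fate of the construction in [1].

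We ask whether the agreement with the AT line is an accident of the examples, and what determines the threshold in general. For spectra without atoms, we attach two numbers to a scheme and a replica symmetric solution: the limiting memory coefficient $r$ and a stability radius $x_*$. The infimum of the convergence rates over all schedules is $r/x_*$ when $r<x_*$, and convergence is impossible when $r>x_*$. The second statement applies to the algorithm of [1] exactly as defined there. We also prove a sum rule bounding the single step memory radius in terms of four moments of the spectrum. It is an equality only for free Meixner laws, the family containing all three examples of [1].

The frequency dependent gain is due to [1], and maximizing a gain over frequencies is familiar from the mean field theory of random networks [9]. The main difficulty lies beyond linearization. An algorithm follows one particular trajectory, with coefficients that may settle arbitrarily slowly, and we must show that this trajectory cannot avoid an unstable band.

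Section 2 introduces the ensembles, and Section 3 the schemes and their effective dynamics. Section 4 states the threshold. Section 5 evaluates it in examples, and Section 6 discusses what remains open. The longer proofs are in the appendices.

## 2. Invariant Ensembles with Atomless Spectrum

Let $\boldsymbol J=\boldsymbol O^\top\boldsymbol\Lambda\boldsymbol O$, where $\boldsymbol O$ is an $N\times N$ Haar orthogonal matrix independent of the diagonal matrix $\boldsymbol\Lambda$. Throughout we assume that, almost surely, $\|\boldsymbol\Lambda\|$ stays bounded and the spectrum converges to a law $\mu$ with **mean zero and no atoms**. The convex hull of its support is $[\lambda_-,\lambda_+]$. The external field is uniform and equal to $h\ne0$. The diagonal of $\boldsymbol J$, which is removed in [1], is uniformly $o(1)$ and affects none of our limits.

### 2.1 The Cauchy Transform and the R-transform

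Set
$$
G(\zeta)=\int\frac{d\mu(\lambda)}{\zeta-\lambda},\qquad B(\zeta)=\zeta-\frac1{G(\zeta)}=\int\frac{d\nu(\lambda)}{\zeta-\lambda}. \tag{1}
$$
The last expression is the Nevanlinna representation, with $\nu$ a positive measure on $[\lambda_-,\lambda_+]$ whose mass is the variance of $\mu$ [10]. The R-transform is defined near $0$ and on $(0,G(\lambda_+))$ by $R(G(\zeta))=B(\zeta)$. Its expansion is $R(x)=\sum_{n\ge2}c_nx^{n-1}$.

Let $\mathcal E=\hat{\mathbb C}\setminus[\lambda_-,\lambda_+]$. For $\zeta\in\mathcal E$ define
$$
u_\zeta(\lambda)=\frac1{G(\zeta)(\zeta-\lambda)}-1,\qquad u_\infty=0 .
$$
This is a holomorphic family of centred elements of $L^2(\mu)$. We write $(\cdot,\cdot)$ for bilinear $L^2$ pairings and $\|\cdot\|$ for $L^2$ norms. Partial fractions give
$$
(u_\zeta,u_{\zeta'})=\frac{B(\zeta')-B(\zeta)}{\zeta-\zeta'}=\int\frac{d\nu(\lambda)}{(\zeta-\lambda)(\zeta'-\lambda)}. \tag{2}
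$$

### 2.2 The TAP Equations and the AT Condition

Consider an overlap $q$ with $0<\chi:=1-q<G(\lambda_+)$. The TAP equations [1, 11] are
$$
\boldsymbol m=\tanh\boldsymbol\psi,\qquad \boldsymbol\psi=h\boldsymbol1+\boldsymbol J\boldsymbol m-R(\chi)\boldsymbol m. \tag{3}
$$
Define $\lambda_*>\lambda_+$ by $G(\lambda_*)=\chi$, and put $u_*=u_{\lambda_*}$. Then
$$
u_*=\chi(\lambda-R(\chi))(1+u_*),\qquad \|u_*\|^2=\frac{\chi^2R'(\chi)}{1-\chi^2R'(\chi)}. \tag{4}
$$
With $Z$ standard normal, the replica symmetric equation is
$$
q=\mathbb E\tanh^2(h+\sigma Z),\qquad\sigma^2=qR'(\chi). \tag{5}
$$
For a solution of (5), let
$$
\alpha=\mathbb E\cosh^{-4}(h+\sigma Z),\qquad k=\alpha/\chi^2,\qquad\kappa=k-1>0 .
$$
The function $g(y)=\tanh(h+y)/\chi-y$, evaluated at $\sigma Z$, satisfies
$$
\mathbb Eg'=0,\qquad \mathbb Eg'^2=\kappa,\qquad e:=\mathbb Eg^2=q/\chi^2-\sigma^2,\qquad\sigma^2=e\|u_*\|^2. \tag{6}
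$$
The solution is *AT-stable* if $\alpha R'(\chi)<1$, or equivalently $\kappa\|u_*\|^2<1$.

## 3. Memory Subtraction and Its Effective Dynamics

### 3.1 Schemes and Schedules

A *scheme* is a meromorphic function $\Psi$ on $\hat{\mathbb C}\setminus\operatorname{supp}\mu$ that has a simple zero at infinity and is positive and strictly decreasing on $(\lambda_+,\infty)$. Let $K$ be its local inverse with $K(0)=\infty$, and set
$$
\varphi=G\circ K,\qquad\hat\varphi=B\circ K=R\circ\varphi,\qquad r=\Psi(\lambda_*).
$$
A *schedule* consists of numbers $r_t>0$ and $h_t,b_t\in\mathbb R$. They may be empirical, provided they have such deterministic limits in probability as $N\to\infty$.

Let $S$ be the weighted delay $(Sv)(t)=r_tv(t-1)$, with $(Sv)(0)=0$. Let $\boldsymbol z$ be a standard Gaussian vector independent of $\boldsymbol J$. For $t\ge0$ the *run* is
$$
\begin{aligned}
&\boldsymbol\psi(t)=h_t\boldsymbol1+b_t\boldsymbol z+\boldsymbol y(t),\qquad \boldsymbol m(t)=\tanh\boldsymbol\psi(t),\qquad \chi_t=1-|\boldsymbol m(t)|^2/N,\\
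&\boldsymbol n(t)=\boldsymbol m(t)/\chi_t,\qquad \boldsymbol y=\varphi(S)\big(\boldsymbol J-\hat\varphi(S)\big)\boldsymbol n .
\end{aligned} \tag{7}
$$
The functions of $S$ are power series without constant term, so the recursion is explicit. Each step uses one product with $\boldsymbol J$. Up to conjugation by $\operatorname{diag}(\chi_t)$, the matrices $\varphi(S)$ and $\hat\varphi(S)$ are the response and memory matrices of [1].

Two schemes are of particular interest.

* **Single step memory** is $\Psi=B$. Here $\hat\varphi(x)=x$, $\varphi=R^{-1}$ and $r=R(\chi)$. The algorithm of [1] takes $r_t=R(\chi_{t-1})$, $b_t=0$ and $(h_t)_t=\varphi(S)(h/\chi_t)_t$. Its field index is shifted by one relative to ours.
* **Single step response** is $\Psi=G$. Here $\varphi(x)=x$, $\hat\varphi=R$ and $r=\chi$. This scheme was suggested in the outlook of [1]. With $r_t=\chi_{t-1}$ it is the approximate message passing iteration of [4] for a nonlinearity depending on the latest field.

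### 3.2 The Effective Process

Near $x=0$ define
$$
H(x)=u_{K(x)}=\frac1{1-\varphi(x)(\lambda-\hat\varphi(x))}-1=\sum_{n\ge1}P_n(\lambda)x^n. \tag{8}
$$
The $P_n$ are polynomials, centred under $\mu$. Put $\Pi_t=r_1\cdots r_t$ and $\boldsymbol g=\boldsymbol n-\boldsymbol y$. Then (7) gives
$$
\boldsymbol y(t)=\sum_{\tau<t}\frac{\Pi_t}{\Pi_\tau}P_{t-\tau}(\boldsymbol J)\boldsymbol g(\tau).
$$
This is the reduction to orthogonal message passing used in [5].

We use the following state evolution theorem [5, Theorem 1]. Let $\boldsymbol x_j=p_j(\boldsymbol J)f_j(\boldsymbol x_1,\dots,\boldsymbol x_{j-1};\boldsymbol z)$, where the $p_j$ are centred polynomials. The $f_j$ act entrywise, are $C^1$ and Lipschitz, and have partial derivatives in the $x_i$ with mean zero under the limit law. Then the empirical law of $(\boldsymbol x_1,\dots,\boldsymbol x_j,\boldsymbol z)$ converges in probability in Wasserstein-2 distance. The limit variables $X_i$ are jointly Gaussian, centred and independent of $Z$, with $\mathbb EX_iX_j=(p_i,p_j)\,\mathbb Ef_if_j$.

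Replacing empirical coefficients by their limits changes each vector by $o(\sqrt N)$ in probability. The theorem therefore applies to (7), and yields a centred Gaussian process $(Y_t)$, independent of $Z$, with
$$
\begin{aligned}
&\psi_t=h_t+b_tZ+Y_t,\qquad\chi_t=\mathbb E\tanh'\psi_t,\qquad g_t=\tanh(\psi_t)/\chi_t-Y_t,\\
&\mathbb EY_tY_s=(\Xi_t,\Xi_s),\qquad \Xi_t=\sum_{\tau<t}\frac{\Pi_t}{\Pi_\tau}P_{t-\tau}\otimes g_\tau\in L^2(\mu)\otimes L^2(\mathbb P).
\end{aligned} \tag{9}
$$
Gaussian integration by parts shows that each $g_\tau$ is orthogonal to the variables $X_i$. Thus $p(\boldsymbol J)\boldsymbol g(\tau)\mapsto p\otimes g_\tau$ preserves limiting inner products for all polynomials $p$. In particular, the root mean square residual of the second equation in (3) tends to
$$
\big\|1\otimes(h_t-h+b_tZ)+\Xi_t-\chi_t(\lambda-R(\chi))(\Xi_t+1\otimes g_t)\big\|. \tag{10}
$$

We say that a run **solves the TAP equations at overlap $q$** if, as $t\to\infty$, the field $\psi_t$ converges in $L^2$, $\chi_t\to\chi$, $r_t\to r$, and (10) tends to zero. The condition on $r_t$ is the consistency requirement of [1]. For the original algorithm it follows from $\chi_t\to\chi$. The *rate* of such a run is
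$$
\limsup_{t\to\infty}\|\psi_t-\psi_\infty\|^{1/t}\le1 .
$$

### 3.3 The Stability Radius

Write $D_a=\{|x|<a\}$. For a solution of (5), define
$$
x_*=\sup\{a:\ H\text{ is holomorphic and }\kappa\|H\|^2<1\text{ on }D_a\}. \tag{11}
$$
To compute this radius, introduce
$$
A(x,y)=\frac{\hat\varphi(y)-\hat\varphi(x)}{1/\varphi(x)-1/\varphi(y)} .
$$
For single step memory this is the function $A$ of [1]. By (2), $(H(x),H(y))=A/(1-A)$. Hence the inequality in (11) reads
$$
\alpha A(x,\bar x)<\chi^2. \tag{12}
$$
The following lemmas are proved in Appendix A.

**Lemma 1.** *If $H$ continues meromorphically to $D_a$, then $K$ continues to an injective meromorphic map $D_a\to\mathcal E$, and $H=u_K$ is holomorphic there.*

**Lemma 2.** *The radius $x_*$ is the supremum of those $a$ for which $K$ and $\hat\varphi$ continue meromorphically to $D_a$ and, at all nonreal points, are finite and satisfy $\operatorname{Im}(1/\varphi)\ne0$ and (12).*

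On $(0,x_*)$, the map $K$ inverts $\Psi|_{(\lambda_+,\infty)}$. Therefore $r<x_*$ implies $H(r)=u_*$ and AT stability, while $r\le x_*$ implies $\alpha R'(\chi)\le1$. The AT condition tests (12) only at $x=r$. The point $re^{i\omega}$ corresponds to fluctuations of frequency $\omega$.

## 4. The Convergence Threshold

Fix a scheme, under the assumptions of Section 2.

**Theorem 1.** *If a run solves the TAP equations at overlap $q$, then $q$ satisfies (5) and the rate is at least $r/x_*$. In particular, no schedule solves them at a solution of (5) for which $r>x_*$.*

**Theorem 2.** *Let $q$ satisfy (5), and suppose $r<x_*$. For every $\theta\in(1,x_*/r)$ there is a deterministic schedule that solves the TAP equations at overlap $q$ with rate at most $1/\theta$. It has $h_t=h$ and $\chi_t=\chi$ at all times, and $b_t=0$ after finitely many steps.*

Theorem 1 requires no speed of convergence of the order parameters and no genericity of the initial condition. Its proof, in Appendix B, encodes the deviations from the limit as analytic functions. A violation of (12) would confine these functions to a closed subspace that turns out to be too small to contain them.

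The schedule in Theorem 2 starts from a random field of variance $\sigma^2$, as in [6], and removes that field in stages. At each step, $r_t$ rescales the new field so that the total variance remains $\sigma^2$. The proof is in Appendix C.

## 5. The Single Step Memory Construction

For $\Psi=B$, write
$$
V(x)=\frac{x}{R^{-1}(x)}=\sum_{j\ge0}v_jx^j,\qquad v_0=c_2,\qquad v_2=\frac{c_2c_4-c_3^2}{c_2^3}.
$$
Positivity of the $3\times3$ moment determinant gives $v_2\ge-1$. The function $V$ is the variance function of the Cauchy–Stieltjes kernel family of $\mu$. The laws for which it is a polynomial of degree at most two are the free Meixner laws [12, 13].

For $x=\rho e^{i\omega}$, the definition of $A$ gives
$$
W(x):=\frac1{A(x,\bar x)}=\frac{v_0}{\rho^2}-\sum_{j\ge2}v_j\rho^{j-2}\frac{\sin (j-1)\omega}{\sin\omega}. \tag{13}
$$
By Lemmas 1 and 2, $x_*$ is the radius of the largest disc on which $V$ is holomorphic and $W>k$ off the real axis.

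**Proposition 3.** *For single step memory, at any solution of (5):*

*(a) $x_*^2\le v_0/(k+v_2)$, with equality if and only if $\mu$ is free Meixner.*

*(b) If $v_j\ge0$ for all $j\ge3$, then $r<x_*$ is equivalent to AT stability.*

*Proof.* (a) For $\rho<x_*$, orthogonality of the sines gives the sum rule
$$
0<\frac2\pi\int_0^\pi\big(W(\rho e^{i\omega})-k\big)\sin^2\omega\,d\omega=\frac{v_0}{\rho^2}-v_2-k .
$$
This proves the bound. If equality holds, the nonnegative integrand tends to zero in $L^1$ as $\rho\uparrow x_*$. Integrating it against the bounded function $\sin((j-1)\omega)/\sin\omega$ gives $v_j=0$ for $j\ge3$. The converse follows from (13).

(b) Since $R'>0$ on $[0,\chi]$, the function $V$ is real analytic on $[0,r]$. By Pringsheim's theorem, its radius of convergence exceeds $r$. Formula (13) shows that $W(\rho e^{i\omega})\ge W(\rho)$ and that $W(\rho)$ decreases. Finally, $W(r)=1/(\chi^2R'(\chi))$, which exceeds $k$ exactly under AT stability. ∎

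### 5.1 Example 1: The SK and Hopfield Models

The SK model has $V=\beta^2$. The Hopfield model of [1], with load $\gamma\le1$, has $V=\beta\gamma(\beta-x)$. In both cases Proposition 3 gives
$$
(r/x_*)^2=\alpha R'(\chi).
$$
This is the rate for squared distances found in [6]. By Theorem 1, no schedule improves on it.

### 5.2 Example 2: The Two-Layer Hopfield Model

Let $\boldsymbol X$ be a product of two independent $N\times N$ matrices with independent $\mathcal N(0,1/N)$ entries, and take $\boldsymbol J=\pm\beta(\boldsymbol X^\top\boldsymbol X-\mathbf I)$ [6, 14]. The R-transform of $\boldsymbol X^\top\boldsymbol X$ at $w$ is $C^2$, where $C=1+wC^2$ [6, Appendix F]. Hence
$$
V(x)=\beta^2\big[(1\pm x/\beta)+(1\pm x/\beta)^{3/2}\big].
$$
For the minus sign, $v_j>0$ for all $j\ge2$, so the threshold is the AT line.

For the plus sign the coefficients alternate, and (13) is smallest at $\omega=\pi$. The critical mode has period two. On the real axis, with $x=\beta(2d+d^2)$ and $d\in(-1,1/2)$,
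$$
W=-\frac{d}{dx}\frac{V(x)}x=\frac{1-d}{2d^2}.
$$
The negative root of $1-d=2kd^2$ gives $x=-x_*$. The positive root gives a number $x_{\rm AT}$, and AT stability means $r<x_{\rm AT}$. The sum and the product of the roots both equal $-1/(2k)$. Therefore
$$
x_{\rm AT}-x_*=\frac{\beta}{4k^2}=\frac{\beta\chi^4}{4\alpha^2}>0. \tag{14}
$$

### 5.3 Example 3: The Flat Spectrum

Let $\mu$ be uniform on $[-\beta,\beta]$. Then $R(x)=\beta L(\beta x)$, where $L(w)=\coth w-1/w$. Thus $v_0=\beta^2/3$ and $v_2=-1/5$. AT stability means $r<x_{\rm AT}=\beta L(w)$, where $w$ solves $w^2L'(w)=1/k$. Appendix D proves
$$
\frac1{w^2L'(w)}>\frac1{3L(w)^2}+\frac15\qquad(w>0). \tag{15}
$$
Together with Proposition 3(a), this yields
$$
x_*\le\frac{\beta}{\sqrt{3(k-1/5)}}<x_{\rm AT}. \tag{16}
$$
At $x=i\beta(1/v-\cot v)$ we also have $K(x)=-i\beta\cot v$. This reaches the spectrum at $v=\pi/2$, so Lemma 1 gives $x_*\le2\beta/\pi$.

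### 5.4 Failure Inside the AT Region

**Corollary 4.** *(a) Take the flat spectrum, or Example 2 with the plus sign. For every $h\ne0$ there is a nonempty open interval of $\sigma$, with corresponding values of $\beta$, on which (5) has an AT-stable solution at which no single step memory run solves the TAP equations.*

*(b) Take the flat spectrum with $L(\beta)>2/\pi$, for instance $\beta\ge2.7$. For all sufficiently small $h\neq0$, equation (5) has an AT-stable solution, but no single step memory run solves the TAP equations at any overlap.*

*Proof.* (a) A value of $\sigma>0$ determines $q,\chi,\alpha$ through their Gaussian integrals. The remaining equation is $\chi^2R'(\chi)=\sigma^2\chi^2/q$. Its right side lies in $(0,1)$ by the Cauchy–Schwarz inequality, since $\sigma\chi=\mathbb E[Z\tanh(h+\sigma Z)]$. In both examples, the left side increases from $0$ to $1$ over the admissible range of $\beta\chi$. This defines a continuous function $\beta(\sigma)$.

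The quantity $\alpha R'(\chi)=\alpha\sigma^2/q$ tends to $0$ as $\sigma\to0$ and to $\infty$ as $\sigma\to\infty$. At the first $\sigma$ where it equals one, $r=x_{\rm AT}$. By continuity of the expressions in (14) and (16), we have $x_*<r<x_{\rm AT}$ just before that point. Now apply Theorem 1.

(b) Here $R'(1)=1-\beta^2/\sinh^2\beta<1$. The bound $\tanh^2y\le y^2$ and the intermediate value theorem give a solution $q=O(h^2)$. It is AT-stable for small $h$.

Suppose runs succeed along a sequence $h\to0$, and pass to a subsequence on which their overlaps tend to $q_0$. Theorem 1 gives (5), $\alpha R'\le1$ and $R(\chi)\le2\beta/\pi$. All three persist in the limit. If $q_0>0$, the strict Gaussian Poincaré inequality gives $q_0<\sigma^2\alpha=q_0\alpha R'$, a contradiction. If $q_0=0$, then $L(\beta)\le2/\pi$, again a contradiction. ∎

### 5.5 Comparison with Other Schemes

For single step response, $A(x,\bar x)=|x|^2\operatorname{Im}R(x)/\operatorname{Im}x$. For the Hopfield model of Example 1 this equals $\beta^2\gamma|x|^2/|1+\beta\gamma x|^2$. By Lemma 2, the condition $r<x_*$ becomes
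$$
\beta\sqrt{\alpha\gamma}<1-\beta\gamma\chi,
$$
whereas AT stability reads $\beta\sqrt{\alpha\gamma}<1+\beta\gamma\chi$. Thus the standard message passing iteration has a period-two restriction that single step memory avoids.

For Example 2 with the plus sign, the roles are reversed. All free cumulants $c_n$ are positive, and the proof of Proposition 3(b) applies to $A=\sum_nc_n\rho^n\sin((n-1)\omega)/\sin\omega$. Single step response then has the AT threshold.

Finally, take $\Psi(\zeta)=1/(\zeta-\lambda_-)$. This expands the resolvent in a geometric series, an idea used in memory AMP [7]. For $|x|<1/(\lambda_+-\lambda_-)$ and $\lambda\in[\lambda_-,\lambda_+]$ we have $|K(x)-\lambda|\ge K(|x|)-\lambda$. By (2), $\|H(x)\|\le\|H(|x|)\|$. This scheme therefore has the AT threshold for every spectrum considered here.

## 6. Discussion and Outlook

The AT condition controls the zero frequency of a memory subtraction algorithm. The other frequencies depend on the scheme, and they can prevent convergence at an AT-stable solution. For single step memory, formula (13) is independent of the frequency exactly for free Meixner laws. This is why the examples of [1] could not reveal the difference.

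Three questions remain open.

1. Theorem 2 uses its own schedule. We do not claim that the original rule of [1], started at zero, converges whenever $r<x_*$. That rule also feeds back the mean and variance of the field, which may impose further conditions.
2. The borderline case $r=x_*$ is undecided.
3. Spectra with atoms, including the random orthogonal model, are not covered. Our proofs use the absence of atoms both to continue $K$ and to show that unstable modes are excited.

## Appendix A. Analytic Properties of $H$

We use an elementary fact. Suppose a positive measure $m$ satisfies $\int|\zeta-\lambda|^{-2}dm\le C$ at the nonreal points of an open set $U$. Then $m(U\cap\mathbb R)=0$, because taking $\zeta=t+i\epsilon$ gives $m([t-\epsilon,t+\epsilon])\le2C\epsilon^2$.

**Proof of Lemma 1.** Near zero we have
$$
(K-\lambda)(1+H)=K-\hat\varphi,\qquad\hat\varphi=(\lambda,1+H),\qquad K\hat\varphi=(\lambda^2,1+H).
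$$
Thus $\hat\varphi$ and $K$ continue meromorphically, and the first identity persists. Outside a discrete set of $x$, it shows that $\int|K(x)-\lambda|^{-2}d\mu$ is locally bounded. Since $K$ is an open map, $K(x)\notin\operatorname{supp}\mu$ at these points. At an exceptional point $x$, a punctured neighbourhood of $K(x)$ misses the support. Since $\mu$ has no atoms, so does $K(x)$.

The identity $\Psi(K(x))=x$ now holds throughout $D_a$, so $K$ is injective. As $K(\bar x)=\overline{K(x)}$, it is real only at real points. Along the two real radii it starts at $\pm\infty$ and cannot reach $\lambda_\pm$. Hence $K(D_a)\subset\mathcal E$ and $H=u_K$. ∎

**Proof of Lemma 2.** The conditions hold on $D_{x_*}$ by Lemma 1. Conversely, suppose they hold on $D_a$. At nonreal points, $\operatorname{Im}K=(1-A)\operatorname{Im}(1/\varphi)\ne0$. So $B(K)=\hat\varphi$ on both half discs, and
$$
\int\frac{d\nu}{|K-\lambda|^2}=\frac A{1-A}<\frac1\kappa .
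$$
It follows that $\nu$ vanishes on $K(D_a)\cap\mathbb R$. The function $G=1/(\zeta-B)$ is meromorphic and real across this set, so $\mu$ is purely atomic there, and hence zero.

The second paragraph of the previous proof now applies. Thus $H$ is holomorphic on $D_a$ with $\kappa\|H\|^2\le1$. Since $H(0)=0$, the Schwarz lemma makes the inequality strict. ∎

For $\eta\in L^2(\mu)$, write $H_\eta(x)=(H(x),\eta)$. Let $\mathcal H_\rho$ be the Hardy space with squared norm $\sum_n|w_n|^2\rho^{2n}$.

**Lemma 5.** *Suppose $H$ is holomorphic on $D_a$ and $\rho<a$. Then the functions $H_\eta$ are dense in $\{w\in\mathcal H_\rho:w(0)=0\}$.*

*Proof.* A vector of this subspace orthogonal to all $H_\eta$ gives coefficients $f_n=O(\rho^n)$ with $\sum_{n\ge1}f_nP_n=0$ in $L^2(\mu)$. We must show that they vanish. Put $f(x)=\sum_{n\ge1}f_nx^{-n-1}$ for $|x|>\rho$, and fix $\rho'\in(\rho,a)$.

By Lemma 1, $K$ maps $D_{\rho'}$ onto the exterior of an analytic Jordan curve surrounding $[\lambda_-,\lambda_+]$. Inside that curve, the function
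$$
\Phi(\lambda)=\frac1{2\pi i}\oint_{|x|=\rho'}\frac{f(x)\,dx}{\varphi(x)(K(x)-\lambda)}
$$
is holomorphic. On the infinite set $\operatorname{supp}\mu$ it equals $\sum f_nP_n=0$. Hence it vanishes inside the curve.

After the substitution $\zeta=K(x)$, $\Phi$ is the Cauchy integral of the density $f/(\varphi K')$. By the jump formula, this density extends holomorphically to the exterior of the curve and vanishes at infinity. Equivalently, $f/(\varphi K')$ extends to $D_{\rho'}$ and vanishes at $0$. The only singularity of $\varphi K'$ there is a simple pole at $0$. So $f$ extends to an entire function vanishing at infinity, and $f=0$. ∎

## Appendix B. The Proof of Theorem 1

### B.1 Identification of the limit

The three summands of $\psi_t$ lie in mutually orthogonal subspaces. Hence $h_t$, $b_t$, $Y_t$, $\Xi_t$ and $g_t$ all converge. Put $c=h_\infty-h+b_\infty Z$. Vanishing of (10), together with (4), gives
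$$
\Xi_\infty+1\otimes g_\infty=(1+u_*)\otimes(g_\infty-c).
$$
Integration over $\mu$ gives $c=0$. Thus
$$
\Xi_\infty=u_*\otimes g(Y_\infty). \tag{B.1}
$$
The variance $s^2$ of $Y_\infty$ therefore satisfies $s^2=\|u_*\|^2(q/\chi^2-s^2)$, so $s^2=qR'(\chi)$. This proves (5). Since $h\neq0$, we have $\sigma>0$.

### B.2 Contractions on the deviations

Let $\mathcal G$ be the closed complex span of the $Y_t$, and let $\mathcal G_0$ be the orthogonal complement of $Y_\infty$ in it. Set
$$
M=g'(Y_\infty)/\sqrt\kappa,\qquad d_t=\mathbb E\big[(\tanh'(\psi_t)/\chi_t-1)M\big].
$$
Then $\|M\|=1$ and $d_t\to\sqrt\kappa$. Every $\xi\in\mathcal G_0$ is independent of $(Z,Y_\infty)$. Hence $\|M\xi\|=\|\xi\|$, and Gaussian integration by parts gives
$$
\mathbb E[g_tM\xi]=d_t\,\mathbb E[Y_t\xi]. \tag{B.2}
$$

The map $Y_t\mapsto\Xi_t$ extends to an isometry. So for each $\eta\in L^2(\mu)$ there is a linear map $U_\eta:\mathcal G_0\to\mathcal G$, of norm at most $\|\eta\|$, with
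$$
\mathbb E[Y_t\,U_\eta\xi]=(\Xi_t,\eta\otimes M\xi).
$$
By (B.1), the right side vanishes at $t=\infty$. Thus $U_\eta$ maps $\mathcal G_0$ into itself.

Let $a\in[r,\infty]$ be $r$ divided by the rate. We must prove $a\le x_*$. For $\xi\in\mathcal G_0$ define
$$
F_\xi(x)=\sum_t\mathbb E[Y_t\xi]\,x^t/\Pi_t .
$$
This series converges on $D_a$, because $\Pi_t^{1/t}\to r$ and $|\mathbb E[Y_t\xi]|\le\|Y_t-Y_\infty\|\|\xi\|$. Let $\mathcal D$ multiply the $t$-th coefficient of a power series by $d_t$. From (9) and (B.2),
$$
F_{U_\eta\xi}=H_\eta\cdot\mathcal DF_\xi. \tag{B.3}
$$

If $Y_t$ is a nonzero multiple of $Y_\infty$, then (9) and (B.1) make $u_*$ equal to a polynomial on $\operatorname{supp}\mu$. This is impossible on an infinite set. For large $t$, both $Y_t$ and $d_t$ are nonzero. Taking $\xi_0$ to be the projection of such a $Y_t$ onto $\mathcal G_0$, we obtain
$$
F:=\mathcal DF_{\xi_0}\not\equiv0 .
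$$

By (B.3) and duality, the $t$-th coefficient of the $L^2(\mu)$-valued series $HF$ has norm at most $\|Y_t-Y_\infty\|\|\xi_0\|/\Pi_t$. Hence $H$ is meromorphic on $D_a$. By Lemma 1 it is holomorphic there.

### B.3 An unstable point cannot be avoided

Suppose $a>x_*$. By the Schwarz lemma, some $x_0\in D_a$ has $\kappa\|H(x_0)\|^2>1$. Moving it slightly, we may assume $F(x_0)\ne0$. Choose $\eta$ with
$$
\|\eta\|<1,\qquad\sqrt\kappa\,H_\eta(x_0)=1 .
$$
Then choose $\rho\in(|x_0|,a)$ so that $1-\sqrt\kappa H_\eta$ has no zero on $|x|=\rho$.

On $\mathcal H_\rho$ consider
$$
\mathcal T=I-H_\eta\mathcal D=(1-\sqrt\kappa H_\eta)-H_\eta(\mathcal D-\sqrt\kappa).
$$
The first term is a multiplication operator that is bounded below. The second is compact. Hence $\mathcal T$ has closed range.

Since $\|U_\eta\|<1$, equation (B.3) gives $F_\xi=\mathcal TF_{(I-U_\eta)^{-1}\xi}$. So the range contains every $F_\xi$. In particular it contains $H_{\eta'}F=F_{U_{\eta'}\xi_0}$ for every $\eta'\in L^2(\mu)$. As $F$ is bounded on $D_\rho$, Lemma 5 shows that the range contains $x^jF$ for every $j\ge1$.

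The operator $H_\eta\mathcal D$ raises the order of vanishing at zero. A preimage of $x^jF$ therefore has the form $x^jw_j$, and
$$
(1-\sqrt\kappa H_\eta)w_j=F+H_\eta\epsilon_j,\qquad\|\epsilon_j\|_{\mathcal H_\rho}\le\sup_{t\ge j}|d_t-\sqrt\kappa|\;\|w_j\|_{\mathcal H_\rho}.
$$
The multiplication operator on the left is bounded below, so the $w_j$ are bounded for large $j$. Hence $\epsilon_j\to0$ in $\mathcal H_\rho$. Evaluating at $x_0$ and letting $j\to\infty$ gives $F(x_0)=0$, a contradiction. ∎

## Appendix C. The Proof of Theorem 2

### C.1 The stages

Put $\Gamma(\rho)=\|H(\rho)\|^2$ and $\Theta(\rho)=H(\rho)/\rho$. By (2) and (6), $\Gamma$ increases on $[0,r]$ from $0$ to $\sigma^2/e$. Also $\|\Theta(\rho)\|$ is bounded away from zero there. Define
$$
b(\rho)^2=\frac{\sigma^2-e\Gamma(\rho)}{1+\Gamma(\rho)},
$$
so that $b(0)=\sigma$, $b(r)=0$ and $b^2+\Gamma(\rho)(e+b^2)=\sigma^2$.

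Take $h_t=h$ and write $X_t=b_tZ+Y_t$. For $t\le0$, set $r_t=0$, $b_t=\sigma$ and $Y_t=0$. Then $\Xi_t=r_t\Theta_t$, where
$$
\Theta_t=\sum_{n\ge1}\pi_nP_n\otimes g_{t-n},\qquad\pi_n=r_{t-1}\cdots r_{t-n+1}.
$$
A *stage* with parameter $\rho\in(0,r]$, begun after time $T$, uses
$$
b_t=b:=b(\rho),\qquad r_t=\rho\sqrt{e+b^2}\,\frac{\|\Theta(\rho)\|}{\|\Theta_t\|}\qquad(t>T). \tag{C.1}
$$
This keeps $\mathbb EX_t^2=\sigma^2$. Consequently $\chi_t=\chi$ and $g_t=g(X_t)+b_tZ$.

Measure the deviations by
$$
\ell_t=r_t-\rho,\qquad\delta_t=\|X_t-X_{t-1}\|,\qquad\eta_t=|b_t-b|,
$$
and the size of the past by
$$
I^2=\sum_{t\le T}\theta^{2(t-T)}(\ell_t^2+\delta_t^2+\eta_t^2).
$$
Fix $r'>r$ and $\vartheta'>\vartheta>\theta$ with $r'\vartheta'<x_*$. Then $\|P_n\|\le C(r'\vartheta')^{-n}$. All constants below are independent of $\rho$ and $T$.

**Lemma 6.** *Suppose $r_t\in[0,r']$, $b_t\in[0,\sigma]$ and $\mathbb EX_t^2=\sigma^2$ for $t\le T$. There are constants $\epsilon_0,C_0>0$ such that, if $I\le\epsilon_0$, the stage is defined for all $t>T$, has $0<r_t\le r'$, and satisfies*
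$$
\sum_{t>T}\theta^{2(t-T)}(\ell_t^2+\delta_t^2)\le C_0I^2 .
$$

### C.2 The proof of Lemma 6

Write $[v]_t=\sum_{j\ge0}\vartheta^{-j}v_{t-j}$. This operation is bounded on $\ell^2$ with weight $\theta^{2t}$. The margin between $\vartheta$ and $\vartheta'$ absorbs polynomial factors in $n$ below.

Put $\hat g_t=g(X_t)+bZ$. Then $\|g_t-\hat g_t\|=\eta_t$, and $\|\hat g_t\|^2=e+b^2$ because $\mathbb Eg'=0$. The Hermite expansion of $g$, with $1-c^n\le n(1-c)$ for $|c|\le1$, gives
$$
\|\hat g_t-\hat g_{t-1}\|\le\sqrt\kappa\,\delta_t. \tag{C.2}
$$

*The memory coefficient.* Suppose $r_s\le r'$ for all $s<t$. Since $\mathbb E\hat g_s\hat g_{s'}=e+b^2-\frac12\|\hat g_s-\hat g_{s'}\|^2$,
$$
\|\Theta_t\|^2=(e+b^2)\Big\|\sum_n\pi_nP_n\Big\|^2+O([\delta^2+\eta]_{t-1}).
$$
Taylor's formula gives
$$
\pi_n=\rho^{n-1}+\rho^{n-2}\sum_{j=1}^{n-1}\ell_{t-j}+O\Big(nr'^n\sum_{j=1}^{n-1}\ell_{t-j}^2\Big).
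$$
Hence, if $[|\ell|+\delta+\eta]_{t-1}$ is small, (C.1) is well defined and
$$
\ell_t+\sum_{j\ge1}f_j\ell_{t-j}=O([\ell^2+\delta^2+\eta]_{t-1}),\qquad f_j=\sum_{n>j}\rho^{n-1}\frac{(P_n,\Theta(\rho))}{\|\Theta(\rho)\|^2}. \tag{C.3}
$$
Here $|f_j|\le C\vartheta^{-j}$. By (2), the symbol of the left side is
$$
1+\sum_jf_jz^j=\frac{(H(\rho)-H(\rho z),H(\rho))}{(1-z)\Gamma(\rho)}
=\frac{K(\rho z)-K(\rho)}{(1-z)\Gamma(\rho)}\int\frac{d\nu(\lambda)}{(K(\rho z)-\lambda)(K(\rho)-\lambda)^2}.
$$
For $0<|z|\le\theta$, the prefactor is nonzero because $K$ is injective. The integral is nonzero because it is the Cauchy transform of a positive measure, evaluated outside $[\lambda_-,\lambda_+]$. The symbol equals one when $z=0$ or $\rho=0$. By compactness, its reciprocal is bounded on $[0,r]\times\{|z|\le\theta\}$. So the filter in (C.3) has a causal inverse that is uniformly bounded in the weighted norm.

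*The increments.* Telescoping the products gives
$$
\Xi_t=\sum_n\rho^nP_n\otimes\hat g_{t-n}+O([|\ell|+\eta]_t). \tag{C.4}
$$
Therefore
$$
\delta_t\le\Big\|\sum_n\rho^nP_n\otimes(\hat g_{t-n}-\hat g_{t-n-1})\Big\|+C[|\ell|+\eta]_t. \tag{C.5}
$$
By Parseval's identity and (C.2), the weighted norm of the first term is at most $\gamma_0$ times that of $\delta$, where
$$
\gamma_0=\sqrt\kappa\max_{|x|\le r\theta}\|H(x)\|<1 .
$$

*Closing the estimates.* Suppose $|\ell_t|,\delta_t\le\epsilon$ for $T<t<T'$, where $\epsilon\le r'-r$. For small $\epsilon$ and $I$, estimates (C.3)–(C.5) hold up to time $T'$. Let $\mathcal L$ and $\Delta$ be the norms of $\ell$ and $\delta$ over $T<t\le T'$, with weight $\theta^{2(t-T)}$. The deviations at times $t\le T$ are bounded, so they contribute $O(I)$ to all terms. We obtain
$$
\mathcal L\le CI+C\epsilon(\mathcal L+\Delta),\qquad\Delta\le\gamma_0\Delta+C(\mathcal L+I).
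$$
For small $\epsilon$ this gives $\mathcal L+\Delta\le C_1I$. Choose $\epsilon_0$ small enough that $C_1\epsilon_0\le\epsilon$. Then $|\ell_{T'}|,\delta_{T'}\le\epsilon$, and induction on $T'$ proves the lemma. ∎

### C.3 Joining the stages

At $T=0$ and $\rho=0$ we have $I=0$. Changing the parameter from $\rho$ to $\rho'$ increases $I$ by at most $C(|\rho-\rho'|+|b(\rho)-b(\rho')|)$. Choose a partition $0=\rho_0<\dots<\rho_m=r$ for which each increase is at most $\epsilon_0/2$.

By Lemma 6, the value of $I$ recomputed at the current time tends to zero during a stage. We can therefore run each stage until $I\le\epsilon_0/2$ and then begin the next.

In the last stage, $b_t=0$, $r_t\to r$ and $\delta_t=O(\theta^{-t})$. Hence $X_t$ converges with rate at most $1/\theta$. By (C.4), $\Xi_t\to u_*\otimes g(X_\infty)$. Identity (4) then shows that the residual (10) tends to zero. ∎

## Appendix D. Derivation of Inequality (15)

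Put $s=\sinh w$ and $c=\cosh w$. Then $L=(wc-s)/(ws)$ and $w^2L'=1-w^2/s^2$. After clearing denominators, (15) states that
$$
(7w^2+12)s^4-24ws^3c+(15w^2+8w^4)s^2-6w^3sc+3w^4>0 .
$$
The left side is even and has no terms of degree below six. For even $n\ge6$, its coefficient of $w^n/n!$ is
$$
\frac{4^n}{128}(7n^2-103n+192)+2^n\Big[3n-6+\frac{n(n-1)(2n^2-13n+26)}8\Big].
$$
This vanishes for $n=6,8,10$ and equals $6\,082\,560$ for $n=12$. For $n\ge14$, both summands are positive. ∎
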